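# Memory and Sample Size in Finite-State Feasibility Checks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many observations are needed to compare a mean with a threshold when the procedure has finitely many states, may randomize, and has no clock. For any two mutually absolutely continuous distributions, any number of states, and any error level below $1/2$, we characterize the attainable expected sample sizes exactly by a covering problem on the real line.

We then treat one-parameter exponential families in the limit of a narrow indifference zone, measuring sample size at the edges of the zone. A random walk driven by rounded observations and a dummy Bernoulli variable is optimal among all finite-state procedures, up to a constant factor in memory and a logarithmic factor in the fraction of observations wasted.

For Bernoulli data the logarithm disappears. With $M\ge3$ times the minimum number of states, the least wasted fraction at threshold $h$ is $d/(Mh(1-h))$ up to absolute constants. Here $d$ is the distance from $h$ to the fractions whose denominators are at most a constant multiple of $M$. The wasted fraction is therefore $M^{-3+o(1)}$ for almost every threshold and of order $M^{-1}$ for the worst thresholds. For normal data with known variance it is of order $M^{-2}$.

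## 1 Introduction

We consider a decision maker who must determine from simulation output whether the mean of a performance measure lies below a threshold $h$. For example, she may accept an inventory policy only if its yearly stockout probability is at most $15\%$. She tolerates an error probability $\beta$ outside an indifference zone (IZ) around $h$, and she wants to use few replications. Such checks are a basic step in constrained ranking and selection (Andradóttir and Kim, 2010; Zhou et al., 2022).

For probability constraints, Kim et al. (2026) propose a procedure, $\mathcal{BRF}$, that needs neither batching nor variance estimates. It subtracts a dummy Bernoulli($h$) variable from each observation and follows the resulting simple random walk to one of two barriers. Their Remark 3 explains the reason for this extra noise: subtracting $h$ itself would lead to an infinite state space. This raises a question about all finite-state procedures. How many observations does a finite state space necessarily cost, and can some other design do substantially better than a random walk with dummy variables?

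The two ends of this trade-off are classical. With unlimited memory, the sequential probability ratio test (SPRT) minimizes the expected sample size under two simple hypotheses (Wald and Wolfowitz, 1948; see Pabbaraju et al., 2025, for a recent proof in the symmetric Bernoulli case). With unlimited observations, Hellman and Cover (1970) find the least error of an $m$-state machine. Flower and Hellman (1972) and Cover et al. (1976) fix the number of observations and obtain partial results for time-invariant machines. Berg et al. (2020) bound the error of deterministic machines, and Berg et al. (2024) survey the area. To our knowledge, this literature does not determine the least expected sample size for a given number of states.

The contributions of this paper are the following. All concern randomized procedures whose transition rule does not depend on time.

(i) For any two mutually absolutely continuous distributions, designing an $m$-state test is exactly equivalent to covering one explicit function by $m$ weighted translates of another (Theorem 1). Wald's lower bound and a stopping version of the Hellman–Cover bound both follow from this condition.

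(ii) For one-parameter exponential families, as the IZ shrinks, we bound the least loss of efficiency at the edges of the IZ in terms of the characteristic function of one observation. The two bounds agree up to a constant factor in memory and a logarithmic factor in loss, and a random walk with a dummy variable attains the upper bound (Theorem 2). We also find the exact memory level above which the limiting loss is zero (Theorem 3).

(iii) For Bernoulli data, in the same limit, the bounds agree up to absolute constants, uniformly in $h$ and $\beta$ (Theorem 4). The loss is governed by rational approximation of the threshold. In this limit $\mathcal{BRF}$ uses twice the minimum memory and twice the minimum sample size. Multiplying its observations by a suitable integer gives the optimal trade-off up to constants.

Several of our tools have precedents. Attaching a belief to each memory state is familiar from Hellman and Cover (1970) and Wilson (2014). Morris and Strack (2019) express sampling costs through distributions of beliefs. Kolountzakis and Lagarias (1996) relate exact tilings by a function to the zeros of its Fourier transform, and our lower bound is a quantitative statement of this kind. Its proof borrows the use of entropy to control shifts of a distribution (see Benjamini et al., 2015) and the comparison of entropies across dyadic scales (see Hochman, 2014).

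Section 2 states the problem, and Section 3 presents the procedure. Section 4 proves the exact characterization, and Section 5 derives the trade-off. Section 6 gives a numerical example, and Section 7 concludes.

## 2 Problem, Notation, and Correct Decision

Section 2.1 describes the observations and the class of procedures. Section 2.2 defines validity and the loss of efficiency.

### 2.1 Problem and Notation

We consider one system, one constraint, and one threshold $h$.

**Assumption 1.** The observations $Y_1,Y_2,\ldots$ are independent with common law
$$P_t(dy)=e^{t(y-h)-\Lambda(t)}P_0(dy),$$
where $t$ is unknown. The law $P_0$ is known and has mean $h$ and variance $\sigma^2>0$. The normalizing function $\Lambda$ is finite near $0$.

The system is feasible when $t\le0$. For Bernoulli($p$) data, $t$ is the log odds-ratio of $p$ to $h$, and $\sigma^2=h(1-h)$.

Expectations without a subscript are under $P_0$. Let $S=Y-h$ under $P_0$, and let $S_n$ be the sum of $n$ independent copies of $S$. Define
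$$\varphi(\xi)=\mathbb E e^{2\pi i\xi S},\qquad \kappa(x)=\inf_{0<\xi\le x}\frac{|1-\varphi(\xi)|}{\sigma^2\xi^2},\qquad R=\frac{\mathbb E|S|^3}{\sigma^2}.$$
The function $\kappa$ is nonincreasing and at most $2\pi^2$. It is small when $S$ is close to a lattice $\mathbb Z/\xi$ with $\xi\le x$. We write $\{x\}$ for the fractional part of $x$ and $\|x\|$ for its distance to the nearest integer.

An *$m$-state procedure* has at most $m$ working states and two terminal states, "feasible" and "infeasible." Its initial state may be random. In a working state $s$ it takes one observation $y$ and moves to $s'$ with probability $K(s'\mid s,y)$. The kernel $K$ is arbitrary but does not depend on time. Thus randomization is free, while any clock must be stored in the state. Let $N$ be the number of observations taken.

### 2.2 Correct Decision and Efficiency

Fix $\beta\in(0,1/2)$ and a small $\varepsilon>0$. The system is *desirable* if $t\le-\varepsilon$ and *unacceptable* if $t\ge\varepsilon$. A procedure is *valid* if it declares each desirable system feasible, and each unacceptable system infeasible, with probability at least $1-\beta$. For Bernoulli data this is the odds-ratio IZ of Kim et al. (2026) with $\theta=e^\varepsilon$.

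Write $P_\pm$ for $P_{\pm\varepsilon}$, and set
$$Z=\log\frac{dP_+}{dP_-}(Y),\qquad A=\log\frac{1-\beta}{\beta},\qquad L=\frac A\varepsilon,$$
$$W_\varepsilon=\frac{(1-2\beta)A}{\mathbb E_+Z}\sim\frac{(1-2\beta)A}{2\sigma^2\varepsilon^2}.$$
The quantity $W_\varepsilon$ is Wald's (1947) lower bound on $\mathbb E_+N$. The SPRT attains it asymptotically as $\varepsilon\to0$.

Let $n_\varepsilon(m)$ be the infimum of $\max(\mathbb E_+N,\mathbb E_-N)$ over valid $m$-state procedures, with $n_\varepsilon(m)=\infty$ if there are none. The *loss* at memory level $M$ is
$$\ell_\varepsilon(M)=1-\frac{W_\varepsilon}{n_\varepsilon(\lfloor ML\rfloor)}.$$
It is the fraction of observations that the best procedure wastes. Let $\underline\ell(M)$ and $\overline\ell(M)$ be its lower and upper limits as $\varepsilon\to0$. For Bernoulli data, Corollary 1 shows that $L$ is, up to rounding, the least number of states that can distinguish $P_+$ from $P_-$ with error $\beta$.

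Throughout, $c$ and $C$ denote positive absolute constants. They do not depend on $P_0$, $h$, $\beta$, or $M$.

## 3 Procedure

The procedure follows an integer random walk with increments $f=F(Y)+I$. The function $F$ is nondecreasing, integer-valued, and of at most linear growth. The dummy variable $I$ is bounded, integer-valued, and independent of $Y$.

**Algorithm 1 (Rounded random walk).**

- **Setup:** Choose $F$, the law of $I$, and a positive integer $H$. Set $X=0$.
- **Feasibility Check:** Take a new observation $Y$ and a new dummy $I$. Add $F(Y)+I$ to $X$.
- **Stopping Condition:** Declare feasible if $X\le-H$ and infeasible if $X\ge H$. Otherwise repeat the check.

The algorithm has $2H-1$ working states.

**Lemma 1.** *Suppose that $\mathbb Ef=0$ and $\mu=\mathbb E[fS]>0$, and let $v=\mathbb Ef^2$. If $x>Av/(2\mu)$, then Algorithm 1 with $H=\lceil x/\varepsilon\rceil$ is valid for all small $\varepsilon$. Moreover,*
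$$\overline\ell(M)\le1-\frac{\mu^2}{v\sigma^2}\qquad\text{for every }M>\frac v\mu.$$

*Proof.* Under $P_\pm$ the increments have mean $\pm\mu\varepsilon+O(\varepsilon^2)$, variance $v+o(1)$, and bounded third absolute moments. Scale space by $\varepsilon$ and time by $\varepsilon^2$. By Donsker's theorem the walk converges to Brownian motion with drift $\pm\mu$ and variance $v$.

The exit time from $(-x,x)$ and the side of exit are almost surely continuous functionals of this limit. Also, each block of $\lceil\varepsilon^{-2}\rceil$ steps has displacement above $2H$ with probability bounded away from zero, so $\varepsilon^2N$ is uniformly integrable. Hence
$$\Pr\nolimits_\pm(\text{error})\to\frac1{1+e^{2\mu x/v}}<\beta,\qquad \varepsilon^2\,\mathbb E_\pm N\to\frac x\mu\tanh\frac{\mu x}v.$$

The laws $P_t$ increase stochastically in $t$, and $F$ is nondecreasing. The probability of an upper exit is therefore nondecreasing in $t$, which gives validity for all $|t|\ge\varepsilon$.

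Finally, let $x$ decrease to $Av/(2\mu)$. The limit of $(2H-1)/L$ decreases to $v/\mu$. Since $\tanh(A/2)=1-2\beta$, the limit of $\mathbb E_\pm N/W_\varepsilon$ decreases to $v\sigma^2/\mu^2$. ∎

For general data, we scale the observation, round it, and let the dummy remove the rounding bias.

**Lemma 2.** *For every $M>0$, $\overline\ell(M)\le4\kappa(M/5)$.*

*Proof.* We may assume $\kappa(M/5)<1/4$. Choose $\xi\le M/5$ with $a^2:=|1-\varphi(\xi)|/(\sigma\xi)^2<1/4$. Let $F(Y)=\lfloor\xi S+1/2\rfloor$, $w=\xi S-F(Y)$, and $\eta=\mathbb Ew$. Let $I$ equal $\operatorname{sign}(\eta)$ with probability $|\eta|$ and $0$ otherwise. Then $\mathbb Ef=0$.

For $|w|\le1/2$ we have $1-\cos2\pi w\ge8w^2$ and $|2\pi w-\sin2\pi w|\le2\pi^2w^2$. Since $\varphi(\xi)=\mathbb Ee^{2\pi iw}$,
$$\mathbb Ew^2\le\frac{|1-\varphi(\xi)|}8,\qquad|\eta|\le\frac{|1-\varphi(\xi)|}{2\pi}+\pi\,\mathbb Ew^2.$$
It follows that
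$$\mathbb E(f-\xi S)^2\le|\eta|+\mathbb Ew^2\le|1-\varphi(\xi)|=a^2\sigma^2\xi^2.$$

Thus $v\le9\sigma^2\xi^2/4$ and $\mu\ge\sigma^2\xi/2$, so $v/\mu<5\xi\le M$. Also,
$$1-\frac{\mu^2}{v\sigma^2}=\min_\lambda\frac{\mathbb E(\lambda f-\xi S)^2}{\sigma^2\xi^2}\le a^2.$$
Apply Lemma 1 and take the infimum over $\xi$. ∎

For Bernoulli data there is a more explicit choice. Take an integer multiplier $b\ge1$ and an independent uniform variable $U$ on $(0,1)$, and set
$$f=bY-\lfloor bh+U\rfloor.\tag{1}$$
Here $\mathbb Ef=0$, $\mu=b\sigma^2$, and $v=b^2\sigma^2+\{bh\}(1-\{bh\})$. The limiting sample-size ratio and memory level are therefore
$$\frac{v\sigma^2}{\mu^2}=1+\frac{\{bh\}(1-\{bh\})}{b^2h(1-h)}\le1+\frac1b,\qquad\frac v\mu=b\cdot\frac{v\sigma^2}{\mu^2}\le b+1.\tag{2}$$
The first inequality holds because $\{bh\}(1-\{bh\})$ is the least variance of an integer variable with mean $bh$, and so is at most the binomial variance $bh(1-h)$. The case $b=1$ is the walk of $\mathcal{BRF}$, and both quantities then equal $2$.

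**Remark 1.** The walk (1) accommodates subjective constraints. If finitely many thresholds share $b$, $H$, the observations, and the uniform variables, then the increments are nonincreasing in $h$ and the decisions are nested. Suppose each check is valid at level $\beta$. As in Lemma 2 of Kim et al. (2026), at most two thresholds matter, so all decisions are correct with probability at least $1-2\beta$.

## 4 Exact Characterization

In this section $P_+$ and $P_-$ may be any two mutually absolutely continuous distributions, with log likelihood ratio $Z$. Define
$$\gamma(x)=\min(1,e^x)-\int\min(dP_+,e^x\,dP_-)=\tfrac12\left(\mathbb E_-|e^Z-e^x|-|1-e^x|\right),$$
$$T(x)=\left(\min(1,e^x)-\beta(1+e^x)\right)_+.$$
When the hypotheses have weights $1$ and $e^x$, $\gamma(x)\ge0$ is the reduction in Bayes error from one observation. Similarly, $T(x)$ is the reduction from a decision with both error probabilities equal to $\beta$. The function $T$ is unimodal, is positive exactly on $(-A,A)$, has maximum $1-2\beta$, and has integral $(1-2\beta)A$.

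For a pair $Q=(Q_+,Q_-)$ of finite nonzero measures, put
$$B_Q(x)=\int\min(dQ_+,e^x\,dQ_-).$$
We use the following form of Blackwell's theorem for two hypotheses (Blackwell, 1953; Torgersen, 1991).

> Let $Q'_\pm$ be measures on a finite set with the same respective total masses as $Q_\pm$. A single Markov kernel maps $Q_+$ to $Q'_+$ and $Q_-$ to $Q'_-$ if and only if $B_Q(x)\le B_{Q'}(x)$ for all real $x$.

The usual statement concerns probability measures. Normalizing shifts and rescales $B_Q$ and $B_{Q'}$ in the same way, so the two forms are equivalent.

**Theorem 1.** *Let $P_\pm$ be mutually absolutely continuous, and let $\beta\in(0,1/2)$, $m\ge1$, and $n_\pm<\infty$. The following are equivalent.*

*(a) Some $m$-state procedure has error probability at most $\beta$ under both $P_+$ and $P_-$, and has $\mathbb E_\pm N\le n_\pm$.*

*(b) There are real numbers $x_1,\ldots,x_m$ and weights $w_1,\ldots,w_m\ge0$ with $\sum_sw_s\le n_+$ and $\sum_sw_se^{-x_s}\le n_-$ such that*
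$$\sum_{s=1}^mw_s\,\gamma(x-x_s)\ge T(x)\qquad\text{for all real }x.\tag{3}$$

*Proof.* Given $w_s>0$, real $x_s$, and $\beta_\pm\in[0,1]$, put $G_+(s)=w_s$ and $G_-(s)=w_se^{-x_s}$. We define two pairs of measures.

- The *input* pair $Q$ lives on a start symbol together with all pairs $(s,y)$. Each $Q_\pm$ gives mass $1$ to the start symbol and equals $G_\pm(s)P_\pm(dy)$ elsewhere.
- The *output* pair $Q'$ lives on the working and terminal states. The masses $(Q'_+,Q'_-)$ are $(G_+(s),G_-(s))$ at a working state $s$, $(\beta_+,1-\beta_-)$ at "feasible," and $(1-\beta_+,\beta_-)$ at "infeasible."

The total masses agree, and
$$B_{Q'}(x)-B_Q(x)=\sum_sw_s\gamma(x-x_s)-T^*(x),\tag{4}$$
where
$$T^*(x)=\min(1,e^x)-\min\big(\beta_+,e^x(1-\beta_-)\big)-\min\big(1-\beta_+,e^x\beta_-\big).$$

Assume (a). Let $G_\pm(s)$ be the expected number of visits to $s$ under $P_\pm$, and let $\beta_\pm$ be the actual error probabilities. By mutual absolute continuity, $G_+$ and $G_-$ vanish on the same states, which we discard. This defines $w_s$ and $x_s$, and $\sum_sG_\pm(s)=\mathbb E_\pm N$.

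Every visit to a state is either the initial visit or the result of a transition. Therefore the initial distribution and $K$ together form a kernel that maps $Q$ to $Q'$, and (4) is nonnegative. Since $T^*(x)\ge\min(1,e^x)-\beta(1+e^x)$ and $\gamma\ge0$, we obtain (3).

Assume (b). Discard zero weights and take $\beta_\pm=\beta$, so that $T^*=T$. By (4) and Blackwell's theorem, some kernel maps $Q$ to $Q'$. Use its value at the start symbol as the initial distribution and its other values as $K$.

Let $\iota$ be the initial distribution restricted to the working states, and let $K_\pm$ be the transition matrices between working states under $P_\pm$. Then $G_\pm=\iota+G_\pm K_\pm$. Iterating gives
$$\sum_{n\ge0}\iota K_\pm^n\le G_\pm.$$
The left side is the vector of expected visits. Hence $\mathbb E_\pm N\le n_\pm$, and each terminal state is reached with probability at most its mass under $Q'_\pm$. In particular, both errors are at most $\beta$. ∎

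Comparing areas in (3) gives Wald's bound, and comparing supports gives a bound of Hellman–Cover type.

**Corollary 1.** *Under Assumption 1, a procedure with finite $\mathbb E_\pm N$ and errors at most $\beta$ under $P_\pm$ has $\mathbb E_+N\ge W_\varepsilon$. For Bernoulli data, such an $m$-state procedure exists if $m>L$ and does not exist if $m<L$.*

*Proof.* We have $\gamma(x)=\mathbb E_+[\min(1,e^x)-\min(1,e^{x-Z})]$, so Fubini's theorem gives $\int\gamma=\mathbb E_+Z$. Integrating (3) proves the first claim.

The continuous function $\gamma$ is positive exactly between the essential infimum and supremum of $Z$. For Bernoulli data this is an open interval of length $2\varepsilon$. If $m<L$, then $m$ such intervals cannot cover $(-A,A)$. If $m>L$, they can cover $[-A,A]$, and large enough weights give (3). ∎

## 5 The Memory–Sample Size Trade-off

We return to Assumption 1. Section 5.1 treats general distributions, and Section 5.2 treats probability constraints.

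### 5.1 General Distributions

Theorem 1 associates with each procedure a probability measure $\nu$ with few atoms. Because it has few atoms, its entropy must rise substantially as we smooth it from fine to coarse scales (Lemma 5). We show that the rise at each scale is controlled by the loss divided by $\kappa$ (Lemma 4). Summing over scales gives the lower bound.

Define
$$g(y)=\frac{\mathbb E|S-y|-|y|}{\sigma^2},\qquad\rho(y)=\frac{2\varepsilon\,T(2\varepsilon y)}{(1-2\beta)A}.$$
The function $\rho$ is a unimodal probability density. It is positive on an interval of length $L$ and has maximum $2/L$. Taylor's formula gives
$$\mathbb E\psi(x+S)-\psi(x)=\frac{\sigma^2}2\int\psi''(x+y)\,g(y)\,dy\tag{5}$$
whenever $\psi\in C^2$ and $\psi''$ grows at most linearly. Taking $\psi(y)=y^2$ and $\psi(y)=|y|^3$ shows that $g$ is a probability density with $\int|y|g(y)\,dy=R/3$.

**Lemma 3.** *Consider a valid procedure with at most $ML$ states and finite $\mathbb E_\pm N$, and let $\ell=1-W_\varepsilon/\mathbb E_+N$. There is a probability measure $\nu$ supported on at most $ML$ points such that*
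$$\delta:=\|\nu*g-\rho\|_1+\frac{4R}L\le2\ell+o(1)$$
*as $\varepsilon\to0$, uniformly over procedures. If $\psi\in C^2$ satisfies $|\psi'|\le aR$ and $|\psi''|\le a$, then for all $n\ge0$,*
$$\int\big(\mathbb E\psi(x+S_n)-\psi(x)\big)\,\nu(dx)\le\tfrac12\,na\sigma^2\delta.\tag{6}$$

*Proof.* Take $w_s$ and $x_s$ from the proof of Theorem 1, and let $\nu$ put mass $w_s/\mathbb E_+N$ at $x_s/(2\varepsilon)$. The function $g_\varepsilon(y)=2\varepsilon\gamma(2\varepsilon y)/\mathbb E_+Z$ is a probability density, and (3) becomes $\nu*g_\varepsilon\ge(1-\ell)\rho$. Hence $\|\nu*g_\varepsilon-\rho\|_1\le2\ell$.

By dominated convergence,
$$\frac{\gamma(2\varepsilon y)}\varepsilon=\frac{\mathbb E\big|e^{\varepsilon S-\Lambda(\varepsilon)}-e^{2\varepsilon y-\varepsilon S-\Lambda(-\varepsilon)}\big|-|1-e^{2\varepsilon y}|}{2\varepsilon}\to\mathbb E|S-y|-|y|.$$
Thus $g_\varepsilon\to g$ pointwise, and in $L^1$ by Scheffé's lemma. This proves the bound on $\delta$.

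For $n=1$, equation (5) shows that the left side of (6) equals $(\sigma^2/2)\int\psi''\,(\nu*g)$. Replacing $\nu*g$ by $\rho$ changes the integral by at most $a\|\nu*g-\rho\|_1$. Also,
$$\Big|\int\psi''\rho\Big|=\Big|\int\psi'\rho'\Big|\le\frac{4aR}L.$$
This proves (6) for $n=1$. For general $n$, apply that case to $\mathbb E\psi(\cdot+S_j)$ for $0\le j<n$ and add. These functions satisfy the same derivative bounds. ∎

We now fix $\nu$ and $\delta$ as in Lemma 3. Let
$$k_r(y)=\frac{e^{-|y|/r}}{2r},\qquad p_r=\nu*k_r,\qquad\mathcal E(r)=-\int p_r\log p_r.$$
The function $\log p_r$ is Lipschitz with constant $1/r$, and $\mathcal E(r)$ is finite.

**Lemma 4.** *There is an absolute constant $C_0$ such that, if $0<r\le R$, $\Xi\ge2/r$, and $\kappa(\Xi)>0$, then*
$$\mathcal E(2r)-\mathcal E(r)\le C_0\left(\frac{12\,\delta}{\kappa(\Xi)}+\frac1{(r\Xi)^2}\right).$$

*Proof.* Write $p=p_r$, $u=\sqrt p$, and $\hat u(\xi)=\int u(x)e^{-2\pi i\xi x}dx$. Set
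$$D(y)=\int p(x)\log\frac{p(x)}{p(x+y)}\,dx,\qquad\Omega=\int|\hat u(\xi)|^2\min(1,r^2\xi^2)\,d\xi,$$
$$V(y)=\int\big(u(x+y)-u(x)\big)^2dx=2\int|\hat u(\xi)|^2(1-\cos2\pi\xi y)\,d\xi.$$
For $a>0$ we have the elementary bounds (cf. Birgé and Massart, 1998)
$$(\sqrt a-1)^2\le a\log a-a+1\le(2+\log_+a)(\sqrt a-1)^2.$$
Since $|\log(p(x)/p(x+y))|\le|y|/r$, they give
$$V(y)\le D(y)\le(2+|y|/r)\,V(y).\tag{7}$$

**Step 1: The entropy increase is at most $C_0\Omega$.** Fourier transforms show that $k_{2r}=\frac14k_r+\frac34k_r*k_{2r}$. Nonnegativity of relative entropy then yields
$$\mathcal E(2r)\le-\int p_{2r}\log p=\mathcal E(r)+\frac34\int D(y)\,k_{2r}(y)\,dy.$$
We have $V(y)\le(4+4\pi^2y^2/r^2)\,\Omega$. By (7), the last term is at most $C_0\Omega$ for an absolute constant $C_0$.

**Step 2: Random shifts change $p$ little.** Let $\psi=-k_r*\log p$. Then $|\psi'|\le1/r\le R/r^2$. Also, $\psi''=-k_r'*(\log p)'$ is continuous and bounded by $1/r^2$. Since
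$$D(y)=\int\big(\psi(x+y)-\psi(x)\big)\,\nu(dx),$$
inequalities (6) and (7) give $\mathbb EV(S_n)\le n\sigma^2\delta/(2r^2)$.

Average this over a geometric $n\in\{0,1,\ldots\}$ with mean $\tau=r^2/(\sigma^2\kappa(\Xi))$. With $z(\xi)=\tau(1-\varphi(\xi))$, the average of $\varphi(\xi)^n$ is $1/(1+z(\xi))$. Hence
$$\int|\hat u(\xi)|^2\operatorname{Re}\frac{z(\xi)}{1+z(\xi)}\,d\xi\le\frac\delta{4\kappa(\Xi)}.\tag{8}$$

**Step 3: Inequality (8) controls $\Omega$.** Put $\omega=\operatorname{Re}z+|z|^2$. Since $\operatorname{Re}z\ge0$,
$$\operatorname{Re}\frac z{1+z}=\frac\omega{|1+z|^2}\ge\frac\omega{1+2\omega}\ge\frac{\min(1,\omega)}3.$$
By the choice of $\tau$, $|z(\xi)|\ge r^2\xi^2$ for $|\xi|\le\Xi$. In particular, $\omega(\xi)\ge1$ for $1/r\le|\xi|\le\Xi$.

For $0<|\xi|<1/r$, let $j=\lceil1/(r|\xi|)\rceil$, so that $1/r\le j|\xi|\le2/r\le\Xi$. If $|\zeta|=1$, then
$$|\zeta^j-1-j(\zeta-1)|\le\binom j2|\zeta-1|^2\le j^2\operatorname{Re}(1-\zeta).$$
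Take $\zeta=e^{2\pi i\xi S}$ and then take expectations. We obtain
$$1\le|z(j\xi)|\le j|z(\xi)|+j^2\operatorname{Re}z(\xi)\le j\sqrt{\omega(\xi)}+j^2\omega(\xi).$$
Thus $j\sqrt{\omega(\xi)}\ge1/2$, and so $\omega(\xi)\ge r^2\xi^2/16$.

We have shown that $\operatorname{Re}[z/(1+z)]\ge\min(1,r^2\xi^2)/48$ for $|\xi|\le\Xi$. By (8), these frequencies contribute at most $12\delta/\kappa(\Xi)$ to $\Omega$.

Finally, $|u'|\le u/(2r)$, so $\int4\pi^2\xi^2|\hat u|^2\le1/(4r^2)$. The frequencies $|\xi|>\Xi$ therefore contribute at most $(r\Xi)^{-2}$. ∎

**Lemma 5.** *If $\delta\le1/25$, $0<r\le R$, and $90Mr\le1$, then*
$$\mathcal E(R)-\mathcal E(r)\ge\frac12\log\frac1{90Mr}-2.$$

*Proof.* Jensen's inequality gives
$$k_R*g\ge k_R\int e^{-|y|/R}g(y)\,dy\ge e^{-1/3}k_R.$$
Since $e^{1/3}<3/2$ and $\rho\le2/L$,
$$p_R\le\frac3L+\frac32\,k_R*|\nu*g-\rho|.$$
Consequently the set $\{p_R>6/L\}$ has mass at most $3\delta$ under $p_R$.

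Call an atom $x$ of $\nu$ *crowded* if $p_R(x)>6e/L$. For such an atom, $[x-R,x+R]\subseteq\{p_R>6/L\}$. Hence $(1-e^{-1})\,\nu(\text{crowded})\le3\delta$.

Let $E$ be the union of the intervals $[x-r,x+r]$ over the other atoms. It has length at most $2rML$, and $p_R\le6e^2/L$ on it. Therefore
$$\int_Ep_r\ge1-e^{-1}-3\delta\ge\frac12,\qquad\int_Ep_R\le12e^2Mr\le90Mr.$$
The data-processing inequality for the event $E$ gives
$$\int p_r\log\frac{p_r}{p_R}\ge\frac12\log\frac1{90Mr}-\log2.$$

Couple $p_r$ and $p_R$ as $X+rX'$ and $X+RX'$, where $X\sim\nu$ and $X'\sim k_1$ are independent. Since $\log p_R$ is $1/R$-Lipschitz, $-\int p_r\log p_R\le\mathcal E(R)+1$. The last two inequalities prove the claim. ∎

We can now bound the loss of every finite-state procedure. Define
$$\Sigma(x)=\sum_{i\ge1:\ 2^i\le xR}\frac1{\kappa(2^i/R)},$$
with the conventions $1/0=\infty$ and $1/\infty=0$.

**Theorem 2.** *Under Assumption 1, for every $\beta\in(0,1/2)$ and $M\ge1/R$,*
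$$\frac{c\,\kappa(CM)}{\log_2(CMR)}\le\frac c{\Sigma(CM)}\le\underline\ell(M)\le\overline\ell(M)\le4\kappa(M/5).$$

*Proof.* The last inequality is Lemma 2. The first holds because $\kappa$ is nonincreasing.

For the second, let $J$ be the smallest integer with
$$\frac12\log\frac{2^J}{90MR}-2\ge2C_0.$$
Then $J\ge1$, and $2^{J+1}\le CMR$ for an absolute constant $C$. We may assume $\Sigma(CM)<\infty$.

Take any procedure as in Lemma 3, and suppose first that $\delta\le1/25$. For $1\le j\le J$, apply Lemma 4 with
$$r_j=R\,2^{-j},\qquad\Xi_j=2^{i(j)}/R,\qquad i(j)=\lceil(j+J)/2\rceil+1.$$
We have $j+1\le i(j)\le J+1$, and each value of $i(j)$ occurs at most twice. Also, $(r_j\Xi_j)^{-2}\le2^{j-J-2}$. Add the $J$ inequalities and use Lemma 5:
$$2C_0\le\mathcal E(R)-\mathcal E(r_J)\le C_0\big(24\,\delta\,\Sigma(CM)+1\big).$$
Thus $\delta\ge1/(24\,\Sigma(CM))$.

Since $\Sigma(CM)\ge1/(2\pi^2)$, the weaker bound $\delta\ge1/(500\,\Sigma(CM))$ also holds when $\delta>1/25$. Lemma 3 gives $\delta\le2\ell+o(1)$ uniformly over procedures, so $\underline\ell(M)\ge1/(1000\,\Sigma(CM))$. ∎

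**Corollary 2.** *Suppose that Assumption 1 holds and $P_0$ has a density, as for normal data with known variance. Then $\underline\ell(M)$ and $\overline\ell(M)$ are both of order $M^{-2}$ as $M\to\infty$, with constants depending on $P_0$.*

*Proof.* Here $\varphi(\xi)\ne1$ for $\xi\ne0$, and $\varphi(\xi)\to0$ as $\xi\to\infty$. So $|1-\varphi(\xi)|$ is of order $\min(1,\xi^2)$. Hence $\kappa(x)$ and $1/\Sigma(x)$ are both of order $x^{-2}$. ∎

The memory level at which the loss vanishes can be found exactly. Let $M_0$ be the smallest $\xi>0$ such that $\xi S$ is almost surely an integer, with $M_0=\infty$ if there is none.

**Theorem 3.** *Under Assumption 1, $\overline\ell(M)=0$ for $M>M_0$, and $\underline\ell(M)>0$ for $M<M_0$.*

*Proof.* If $M>M_0$, apply Lemma 1 with $f=M_0S$. If $M_0=\infty$, then $\kappa$ is positive everywhere by continuity. The claim then follows from Theorem 2 and the monotonicity of $\underline\ell$.

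It remains to consider $M<M_0<\infty$. Suppose $\underline\ell(M)=0$. Lemma 3 gives measures $\nu$ with $\delta\to0$ along a sequence $\varepsilon\to0$. Let $\Delta(y)$ be the distance from $y$ to the atoms of $\nu$, and choose $\eta>0$ with $M(1/M_0+2\eta)<1$.

Let $\psi$ be the indicator of $\{\Delta>\eta/2\}$ convolved with a fixed smooth density supported on $[-\eta/2,\eta/2]$. Then $\psi\ge0$, $\psi=0$ at the atoms, and $\psi=1$ on $\{\Delta>\eta\}$. Its derivatives are bounded independently of $\varepsilon$. By (6), $\int\mathbb E\psi(x+S_n)\,\nu(dx)\to0$ for each $n$.

The support of $M_0S$ contains integers of both signs and has greatest common divisor $1$. So for each integer $j$ there is an $n$ with $\Pr(S_n=j/M_0)>0$. It follows that $\nu\{x:\Delta(x+j/M_0)>\eta\}\to0$ for each $j$.

Put $E=\{\Delta\le1/(2M_0)+\eta\}$. Every real $y$ lies within $1/(2M_0)$ of some $j/M_0$, so $\nu\{x:x+y\notin E\}\to0$. Integrating against $g$ and using $\delta\to0$ gives $\int_E\rho\to1$.

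However, $E$ has length at most $ML(1/M_0+2\eta)$, a fixed proper fraction of $L$. The density $\rho$ is the dilation by $L$ of a fixed density that is positive on an open interval of length $1$. Hence $\int_E\rho$ stays bounded away from $1$, a contradiction. ∎

### 5.2 Probability Constraints

For Bernoulli data, $M_0$ is the denominator of $h$ in lowest terms, and it is infinite when $h$ is irrational. For $x\ge1$, let
$$d_h(x)=\min\left\{\left|h-\frac ab\right|:\ a,b\in\mathbb Z,\ 1\le b\le x\right\}.$$

**Theorem 4.** *For Bernoulli data, every $h\in(0,1)$, every $\beta\in(0,1/2)$, and every $M\ge3$,*
$$\frac{c\,d_h(CM)}{M\,h(1-h)}\le\underline\ell(M)\le\overline\ell(M)\le\frac{6\,d_h(M/3)}{M\,h(1-h)}.$$
*The upper bound is achieved by the walk (1) with a suitable multiplier.*

*Proof.* For the upper bound, let $n=\lceil M\rceil-2$, so that $n\ge M/3$ and $n+1<M$. Let $b_0$ be the denominator of a fraction attaining $d_h(n)$, and let $b$ be its largest multiple not exceeding $n$. Then $b>n/2$ and $\|bh\|\le b\,d_h(n)$. Lemma 1 and (2) give
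$$\overline\ell(M)\le\frac{\|bh\|}{b^2\sigma^2}\le\frac{2\,d_h(n)}{n\sigma^2}\le\frac{6\,d_h(M/3)}{M\sigma^2}.$$

For the lower bound, write $\xi>0$ as $b+s$, with $b\ge0$ an integer and $|s|\le1/2$. Then $\varphi(\xi)=e^{-2\pi ibh}\varphi(s)$ and $|\varphi(s)|^2=1-4\sigma^2\sin^2\pi s$. Hence
$$|1-\varphi(\xi)|\ge1-|\varphi(s)|\ge8\sigma^2s^2.\tag{9}$$
Since $|1-\varphi(s)|\le2\pi^2\sigma^2s^2$,
$$4\|bh\|\le|e^{2\pi ibh}-1|\le|1-\varphi(\xi)|+|1-\varphi(s)|\le\Big(1+\frac{\pi^2}4\Big)|1-\varphi(\xi)|.$$
In particular, $|1-\varphi(\xi)|\ge\|bh\|$.

Now let $\Xi\ge1$ and $\xi\le\Xi$. If $b\ge1$, then $\xi/2\le b\le2\Xi$, so $|1-\varphi(\xi)|\ge\xi\,d_h(2\Xi)/2$. If $b=0$, use (9) and the bound $d_h\le\min(h,1-h)\le2\sigma^2$. Together the two cases give
$$\kappa(\Xi)\ge\frac{d_h(2\Xi)}{2\,\Xi\,\sigma^2}.$$

Here $R=h^2+(1-h)^2\in[1/2,1]$, so this bound applies to every term of $\Sigma(CM)$. Summing a geometric series gives
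$$\Sigma(CM)\le\frac{4CM\sigma^2}{d_h(2CM)}.$$
Theorem 2 completes the proof after a change of constants. ∎

**Corollary 3.** *For Bernoulli data, the following statements hold for both $\underline\ell$ and $\overline\ell$ as $M\to\infty$.*

*(i) If $\inf_{b\ge1}b\|bh\|>0$, the loss is of order $M^{-3}$.*

*(ii) For Lebesgue-almost every $h$, the loss is $M^{-3+o(1)}$.*

*(iii) The supremum of the loss over $h\in(0,1)$ is of order $M^{-1}$. The single multiplier $b=\lceil M\rceil-2$ gives loss at most $1/(M-1)$ at every threshold.*

*Proof.* Suppose $\|bh\|\ge a\,b^{-1-\eta}$ for all $b\ge1$, where $a>0$ and $\eta\ge0$. Then $d_h(x)\ge a\,x^{-2-\eta}$. Dirichlet's theorem gives $b\le x$ with $\|bh\|\le1/x$. This forces $b\ge(ax)^{1/(1+\eta)}$, and so $d_h(x)\le x^{-1}(ax)^{-1/(1+\eta)}$.

The case $\eta=0$ proves (i). By the Borel–Cantelli lemma, almost every $h$ satisfies the hypothesis for every $\eta>0$, which proves (ii).

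For (iii), the upper bound follows from Lemma 1 and (2). For the lower bound, take $h\le1/(2CM)$ in Theorem 4, so that $d_h(CM)=h$. ∎

## 6 Numerical Example

Table 1 evaluates (2) for the stockout threshold $h=0.15$. The entries are limits as $\varepsilon\to0$, computed from the formula without simulation. They do not depend on $\beta$.

**Table 1.** Memory level and relative sample size of the walk (1) at $h=0.15$.

| Multiplier $b$ | 1 ($\mathcal{BRF}$) | 6 | 7 | 10 | 13 | 20 |
|---|---|---|---|---|---|---|
| Memory level $v/\mu$ | 2 | 6.12 | 7.05 | 10.20 | 13.03 | 20 |
| Sample size relative to the SPRT | 2 | 1.020 | 1.008 | 1.020 | 1.002 | 1 |

Moving from $b=1$ to $b=7$ adds fewer than two bits of memory and nearly halves the sample size. The larger multiplier $b=10$ does worse than $b=7$, because $1/7$ is much closer to $0.15$ than any multiple of $1/10$. By Theorem 3, no finite-state procedure with memory level below $20$ matches the SPRT in the limit.

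## 7 Conclusion

For two mutually absolutely continuous hypotheses, a finite-state sequential test is equivalent to a weighted covering with one translate per state. For exponential families with a narrow IZ, the cost of finite memory depends on how close a centered observation is to a lattice. For probability constraints, a random walk with dummy variables is optimal up to constants once the observations are multiplied by a suitable integer.

Three questions remain open. Our lower-bound constants are far from sharp, and we do not know whether the logarithm in Theorem 2 is ever needed. Theorems 2–4 let $\varepsilon\to0$ at fixed $M$ and measure sample size only at the edges of the IZ, so they do not address behavior inside the zone. Finally, the lower bounds concern one threshold, and the best way to share memory among several thresholds is unknown.
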